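# The Exact Price of Collapse: Sharp Fee and Wall Theorems for SIGReg on Categorical Latents

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sketched Isotropic Gaussian Regularizer (SIGReg) can act on K categorical distributions of C codes either jointly or one distribution at a time. The main theorem of LeDreamer shows that total collapse costs O(1/K) under the first placement (the *fee*) and at least a constant c₀ under the second (the *wall*). That fee has no matching lower bound, and c₀ decays exponentially in C: it is of order 10⁻⁹ at C = 96. We determine both prices. For Gaussian test weights we give their exact values for all K and C, together with the optimal collapsed law, which is a heavy-tailed Gaussian scale mixture. For every finite weight that probes at least two scales, including quadratures, we find the sharp leading constant of the fee and prove an explicit wall independent of both K and C. With the standard Gaussian weight, the wall exceeds 0.018 for all C ≥ 3. The two-scale condition is necessary. Finally, the wall extends to codes carrying up to exp(−Ω(√C)) nats of information, and this exponent is optimal.

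## 1 Introduction

Joint Embedding Predictive Architectures learn without reconstructing their inputs, so they need another way to keep representations informative. SIGReg (Balestriero & LeCun, 2025) supplies one by comparing random projections of the embeddings with a standard Gaussian. LeDreamer (Anonymous, 2027) applies it to the logits of categorical latents and identifies a loophole. An encoder can vary the common offset of each block of logits, which the regularizer sees, while every softmax output stays fixed.

Theorem 3 of that paper bounds the cost of this loophole. One Gaussian law shows that the flattened test charges O(1/K), and a two-scale argument shows that the per-distribution test charges at least c₀(ρ, C) > 0. These bounds leave open whether a non-Gaussian law could pay a far smaller fee, and whether the wall disappears as the number of codes grows.

We show that neither happens. Both prices are values of one extremal problem: minimize SIGReg over all laws on an r-dimensional affine subspace of ℝⁿ. We solve this problem exactly for Gaussian weights. For general weights we determine its value up to constants in all dimensions, and up to a factor 1 + O(1/r).

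## 2 Two Placements of SIGReg

**Statistic.** Put $h(t)=e^{-t^2/2}$ and let $\rho$ be a finite nonnegative test weight. For a law $P$ on $\mathbb R^n$ with characteristic function $\varphi$, define

$$S_n(P)=\mathbb E_{u\sim\mathrm{Unif}(\mathbb S^{n-1})}\int|\varphi(tu)-h(t)|^2\,d\rho(t).$$

The integrand is even in $t$ and vanishes at $0$. We therefore fold $\rho$ onto $(0,\infty)$ and write $|\rho|>0$ for its mass there.

**Placements.** An observation $O$ is encoded as logits $\ell=(\ell^{(1)},\dots,\ell^{(K)})\in\mathbb R^d$, where $d=KC$ and $C\ge2$. The code $Z_k$ is drawn from $\mathrm{softmax}(\ell^{(k)})$. If $\ell$ has law $P$ with block marginals $P^{(k)}$, the two regularizers are

$$S^{\rm flat}(P)=S_d(P),\qquad S^{\rm pd}(P)=\frac1K\sum_{k=1}^K S_C(P^{(k)}).$$

**Prices.** Block $k$ is *dead* if $I(O;Z_k)=0$. Let $\mathcal C_0$ be the set of laws whose blocks are all dead. The fee and the wall are the infima of $S^{\rm flat}$ and $S^{\rm pd}$ over $\mathcal C_0$. We express them through

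$$\kappa=\frac14\int t^4e^{-t^2}d\rho(t),\qquad w_r=\frac1{|\rho|}\iint_{s<t}\Big(\frac st\Big)^{r}\big(h(s)-h(t)\big)^2\,d\rho(s)\,d\rho(t).\tag{1}$$

## 3 Theoretical Analysis

The test evaluates $\varphi$ at a random frequency vector and compares it with a function of that vector's length. For a law carried by a subspace, $|\varphi|$ depends only on the projection of the frequency onto the subspace. A collapsed encoder therefore faces a regression problem: it must predict a function of the full length from the projection. The error of the best predictor is a lower bound on its penalty.

**Theorem (exact fee and wall; informal).** *If $\rho$ probes at least two scales, then*

$$\inf_{\mathcal C_0}S^{\rm flat}=\frac{2\kappa\,(C-1)}{KC+2}\Big(1+O\big(\tfrac1K\big)\Big),\qquad w_1\le\inf_{\mathcal C_0}S^{\rm pd}\le w_0\quad(C\ge3).$$

*The error term is uniform in $C$, and $w_1>0$ depends only on $\rho$. If $\rho$ probes a single scale, both infima vanish. If $\rho$ is Gaussian, both equal the regression error, given explicitly by equation (5). See Theorem 6 and Corollary 7 in Appendix A.*

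The Gaussian case is exactly solvable because the best predictor is itself a characteristic function. The corresponding law is never Gaussian. For the flattened test it has finite moments only below order $K-1$, and for the per-distribution test it has no finite moment of positive order.

Quadrature weights need a second idea. When $K$ is large, the projected frequency nearly identifies which knot was used, so an unconstrained predictor does very well. A characteristic function cannot imitate that predictor. After symmetrization, matching the target's *values* at two scales forces it to match the target's *slope* at every scale. This slope turns fluctuations of the projected length into a penalty of order $1/K$.

## 4 Comparison with State-of-the-Art Bounds

| | LeDreamer | This paper |
|---|---|---|
| Fee | At most $\frac1{2K}\int t^4d\rho$ | Matching bounds with the sharp constant |
| Wall | At least $c_0$, where $c_0=O(\sqrt C\,(3/4)^{C/2})$ | Between $w_1$ and $w_0$ for all $C\ge3$ |
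| Gaussian weights | One-sided bounds | Exact values and minimizers |
| $m$ dead blocks | One-sided bounds | Ratio of the two prices is of order $d-m(C-1)$ |
| Near-collapse | Small variance of centered logits | Small mutual information, with the sharp exponent |
| Weights | Two atoms, or a density bounded below near 0 | Any two scales, which is necessary |

For the standard Gaussian weight and every $C\ge3$,

$$0.018<\frac{\log(32/27)}{3\pi}\le\inf_{\mathcal C_0}S^{\rm pd}\le\frac1{\sqrt3}-\frac12<0.078 .$$

LeDreamer reports $c_0$ of order $10^{-9}$ for a 17-knot approximation of this weight, without listing the knots. On the grid $3j/16$, $0\le j\le16$, with trapezoidal weights for the folded normal density, the finite sum (1) gives $w_1\approx0.019$.

## 5 Related Work

**SIGReg on degenerate laws.** The gauge description of collapse, the trace-matched Gaussian example, and the use of $|\varphi|$ to remove offsets all come from LeDreamer, as does the insight that two scales matter. Its Remark 8 predicts the value $2\kappa/K$ for the Gaussian example by a second-order expansion. Das & Chaudhari (2026) analyze expected SIGReg on rank-deficient Gaussians and minimize it numerically over low-rank batches. Our sharp lower bounds cover every law of the given rank. Zhao et al. (2026) use the same statistic to certify a different quantity, the excess contrastive loss.

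**Classical tools.** Projecting a measure onto a set in a kernel energy is the theme of balayage (see Fuglede & Zorii, 2016). Our exact solution uses the self-decomposability of beta prime laws, due to Ismail & Kelker (1979). Ferreira & Simon (2023) use that property to prove complete monotonicity of other ratios of confluent hypergeometric functions. Lemma 2 adapts Le Cam's affinity method (see Tsybakov, 2009). Lemma 3 is a version with derivatives of the sphere-to-Gaussian approximation behind Schoenberg (1938) and Diaconis & Freedman (1987).

## 6 Conclusion

For every weight with two scales, the per-distribution price of total collapse exceeds the flattened price by a factor of order exactly $K$, uniformly in $C$. For a single dead block the factor is of order $d-C+1$. The guarantee has a limit: with many codes, a vanishing per-distribution penalty is compatible with information $\exp(-o(\sqrt C))$.

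## A The Price of a Rank Constraint: Statements and Proofs

We first reduce collapse to a rank constraint (Lemma 1). We then bound its price by regression (Lemma 2) and study radial characteristic functions (Lemmas 3–5). These steps yield Theorem 6. Theorem 8 treats near-collapse.

### A.1 Setting and assumptions

For $1\le r<n$, let $W(n,r)$ be the infimum of $S_n(P)$ over laws carried by an $r$-dimensional affine subspace. By rotation invariance we may restrict to translates of one linear subspace $M$, with orthogonal projector $\Pi$. Let $T\sim\rho/|\rho|$ be independent of $u$, and set

$$\xi=T\,\Pi u,\qquad V=\frac nr|\Pi u|^2,\qquad\Delta=V-1,\qquad\sigma^2=\frac{2(n-r)}{r(n+2)}\le\frac2r .$$

The vector $\Pi u$ has a density $f(x)\propto(1-|x|^2)^{(n-r-2)/2}$ on the unit ball of $M$. In particular, $|\Pi u|^2\sim\mathrm{Beta}(\frac r2,\frac{n-r}2)$. We write $D=t\,\frac d{dt}$, so that $\kappa=\frac14\int(Dh)^2d\rho$.

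**Assumption 1 (Two scales).** The support of $\rho$ contains two points of $(0,\infty)$.

Under this assumption, $\kappa$ and all $w_r$ are positive. We fix compact intervals $J_1,J_2\subset(0,\infty)$ of positive mass with $\max J_1<\min J_2$. The positive constants $c$ and $A$, which may change between occurrences, depend only on $\rho$. So do the constants in $O(\cdot)$ and $\asymp$.

**Lemma 1 (Collapse as a rank constraint).** *Let $1\le m\le K$. Over laws with at least $m$ dead blocks,*

$$\inf S^{\rm flat}=W\big(d,\,d-m(C-1)\big),\qquad\inf S^{\rm pd}=\frac mK\,W(C,1).$$

*Proof.* As in Lemma 1 of LeDreamer, a block is dead exactly when its softmax is almost surely constant. This means that its logits lie on a fixed translate of $\mathbb R\mathbf 1_C$. Hence $m$ specified blocks are dead exactly when $\ell$ lies on a translate of a specified subspace of codimension $m(C-1)$. This gives the first identity. For the second, optimize each dead block separately and give the others the law $\mathcal N(0,I_C)$. □

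### A.2 The regression inside the test

**Intuition.** Different test scales can produce the same projected frequency. Wherever they do, one value of $|\varphi|$ must serve two different targets. We integrate this conflict over the whole overlap.

Let $g(\xi)=\mathbb E[h(T)\mid\xi]$ and $\mathrm{Res}(n,r)=|\rho|\,\mathbb E(h(T)-g(\xi))^2$.

**Lemma 2 (Regression bound).**

*(i) If $P$ is carried by a translate of $M$, then $S_n(P)\ge\mathrm{Res}(n,r)$. Equality holds if and only if $\varphi(Tu)=g(\xi)$ almost surely.*

*(ii) $\mathrm{Res}(n,r)\ge w_r$ if $n\ge r+2$, and $\mathrm{Res}(n,r)\ge w_r/n^2$ if $n=r+1$.*

*(iii) $W(n,r)\le w_0$.*

*Proof.* (i) Since $h>0$, we have $|\varphi-h|\ge\big||\varphi|-h\big|$, with equality only where $\varphi=|\varphi|$. The variable $|\varphi(Tu)|$ is a function of $\xi$, and $g(\xi)$ is the unique best such predictor of $h(T)$ in $L^2$.

(ii) Let $f_t(x)=t^{-r}f(x/t)$ and $\bar f=\int f_t\,d\rho(t)$, so that $\int\bar f=|\rho|$. Given $\xi=x$, the law of $T$ is $f_t(x)\,d\rho(t)/\bar f(x)$. Writing the conditional variance with two independent copies gives

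$$\mathrm{Res}(n,r)=\iint_{s<t}(h(s)-h(t))^2\int_{\{\bar f>0\}}\frac{f_sf_t}{\bar f}\,dx\;d\rho(s)\,d\rho(t).$$

For $\rho$-almost every $s$, the density $f_s$ vanishes almost everywhere on $\{\bar f=0\}$. By Cauchy–Schwarz, the inner integral is therefore at least $|\rho|^{-1}\big(\int\sqrt{f_sf_t}\big)^2$.

If $n\ge r+2$, then $f$ is radially nonincreasing. Thus $f_t\ge(s/t)^rf_s$ for $s<t$, and $\int\sqrt{f_sf_t}\ge(s/t)^{r/2}$.

If $n=r+1$ and $|x|<s$, then $f(x/t)\ge f(0)=(1-|x|^2/s^2)^{1/2}f(x/s)$. Hence

$$\int\sqrt{f_sf_t}\ge(s/t)^{r/2}\,\mathbb E(1-|\Pi u|^2)^{1/4}\ge(s/t)^{r/2}\,\mathbb E(1-|\Pi u|^2)=\frac{(s/t)^{r/2}}n .$$

(iii) Mix a point mass at $0$, with probability $\mathbb Eh(T)$, and the law $\mathcal N(0,\lambda\Pi)$. As $\lambda\to\infty$, we have $\varphi(Tu)\to\mathbb Eh(T)$ almost surely. By bounded convergence, the penalty tends to $|\rho|\operatorname{Var}h(T)=w_0$. □

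### A.3 Two values determine the slope

**Intuition.** In high dimension, a radial characteristic function is close to a mixture of Gaussian ones. By strict convexity, a mixture that matches the target at two scales must be concentrated near unit variance.

Let $\omega_r(s)=\mathbb E\,e^{is\sqrt r\,\theta_1}$, where $\theta$ is uniform on $\mathbb S^{r-1}$. This function is real.

**Lemma 3 (Spheres and Gaussians).** *For $r\ge18$ and $0\le k\le3$,*

$$\sup_{s\ge0}|D^k(\omega_r-h)(s)|\le A/r,\qquad\sup_{s\ge0}|\omega_r'(s)-h'(s)|\le A/r .$$

*Proof.* The density of $\sqrt r\,\theta_1$ is $p_r(x)=c_r(1-x^2/r)_+^{(r-3)/2}$. For $N\ge1$ and $y\ge0$,

$$0\le e^{-y}-(1-y/N)_+^N\le y^2e^{-y}/N .$$

The upper bound is trivial for $y>N$. Otherwise it follows from $e^y(1-y/N)^N\ge(1-y^2/N^2)^N\ge1-y^2/N$.

For $0\le j\le3$, take $N=\frac{r-3}2-j\in[\frac r4,\frac r2]$ and $y=Nx^2/r$. Since $0\le x^2/2-y\le 9x^2/(2r)$, we obtain

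$$\Big|(1-x^2/r)_+^{(r-3)/2-j}-e^{-x^2/2}\Big|\le\frac Ar(x^2+x^4)e^{-x^2/4}.\tag{2}$$

Integrating the case $j=0$ gives $c_r=(2\pi)^{-1/2}+O(1/r)$.

The $j$-th derivative of $z\mapsto(1-2z/r)_+^{(r-3)/2}$ equals $(1-2z/r)_+^{(r-3)/2-j}$ times a constant $(-1)^j+O(1/r)$. Let $p$ be the standard normal density. The chain rule with $z=x^2/2$, together with (2), gives

$$|p_r^{(k)}(x)-p^{(k)}(x)|\le\frac Ar(1+|x|)^7e^{-x^2/4}\qquad(0\le k\le3).$$

Under the Fourier transform, $D$ corresponds to $p\mapsto-(xp)'$ and $d/ds$ corresponds to $p\mapsto ixp$. Both claims follow by bounding each Fourier transform by an $L^1$ norm. □

**Lemma 4 (Rigidity of scale mixtures).** *Let Assumption 1 hold, and let $G(t)=\mathbb E\,h(tR)$ for a random variable $R\ge0$. Suppose $|G(t_i)-h(t_i)|\le\delta$ for some $t_1\in J_1$ and $t_2\in J_2$. Then $|G-h|+|DG-Dh|\le A\delta$ on $(0,\infty)$.*

*Proof.* Put $U=h(t_1R)\in(0,1]$, $U_0=h(t_1)$ and $\gamma=(t_2/t_1)^2$. Here $U_0$ and $\gamma$ range over fixed compact subsets of $(0,1)$ and $(1,\infty)$. The hypotheses say that $|\mathbb EU-U_0|\le\delta$ and $|\mathbb EU^\gamma-U_0^\gamma|\le\delta$. Taylor's formula gives

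$$U^\gamma-U_0^\gamma-\gamma U_0^{\gamma-1}(U-U_0)=\gamma(\gamma-1)(U-U_0)^2\int_0^1(1-y)\big(U_0+y(U-U_0)\big)^{\gamma-2}dy .$$

For $y\le\frac12$ the base of the last power lies in $[U_0/2,1]$. The right side is therefore at least $c(U-U_0)^2$, and so $\mathbb E(U-U_0)^2\le A\delta$.

Fix $t>0$ and $k\in\{0,1\}$. Write $(D^kh)(tR)=\Phi(U)$, using $R=\sqrt{-2\log U}/t_1$. The function $\Phi$ is bounded. On $[U_0/2,(1+U_0)/2]$, the map $U\mapsto\log R$ is smooth. Since every $D^jh$ is bounded, $\Phi'$ and $\Phi''$ are bounded on this interval, uniformly in $t$. Consequently,

$$|\Phi(U)-\Phi(U_0)-\Phi'(U_0)(U-U_0)|\le A(U-U_0)^2\qquad\text{for all }U\in(0,1].$$

Take expectations, noting that $\mathbb E\Phi(U)=D^kG(t)$ and $\Phi(U_0)=D^kh(t)$. □

**Lemma 5 (Linearization).** *We have $\mathbb E\Delta=0$ and $\mathbb E\Delta^2=\sigma^2$. Let $F\in C^3(0,\infty)$ satisfy $|D^kF|\le A$ for $0\le k\le3$, and define $\eta_t$ by*

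$$F(t\sqrt V)=F(t)+\tfrac12DF(t)\,\Delta+\eta_t .$$

*Then, uniformly in $t>0$, $\ \mathbb E|\eta_t|=O(\sigma^2)$ and $|\mathbb E\,\eta_t\Delta|+\mathbb E\,\eta_t^2=O(\sigma^2/r)$.*

*Proof.* Put $\mu=r/n$ and $m_k=\mathbb E\Delta^k$, so that $m_1=0$. For $Y=|\Pi u|^2$ and a polynomial $\psi$, integration by parts against the beta density gives $\mathbb E[Y(1-Y)\psi'(Y)]=\frac n2\mathbb E[(Y-\mu)\psi(Y)]$. Taking $\psi(Y)=\Delta^k$ yields

$$(r/2+k\mu)\,m_{k+1}=k\big[(1-\mu)m_{k-1}+(1-2\mu)m_k\big].$$

Thus $m_2=\sigma^2$, $|m_3|\le4\sigma^2/r$ and $m_4\le30\sigma^2/r$.

The function $v\mapsto F(t\sqrt v)$ is bounded. Its first three derivatives are bounded on $[\frac12,\infty)$, uniformly in $t$. For some $b_t=O(1)$, it follows that $\eta_t=O(\Delta^2)$ and $\eta_t=b_t\Delta^2+O(|\Delta|^3)$ for all $V>0$. Hence $\mathbb E|\eta_t|=O(m_2)$, $\mathbb E\eta_t\Delta=b_tm_3+O(m_4)$ and $\mathbb E\eta_t^2=O(m_4)$. □

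### A.4 Main result: the exact fee and wall

**Intuition.** Regression controls small ranks, and rigidity controls large ranks. For Gaussian weights the optimal predictor can be realized by a law, so the regression bound is exact at every rank.

We use the following published result.

**Fact (Ismail & Kelker, 1979; see Ferreira & Simon, 2023, §1).** *Let $\alpha,\nu>0$, and let $\Gamma$ have density proportional to $q^{\alpha-1}(1+q)^{-\alpha-\nu}$ on $(0,\infty)$. For every $\lambda\in(0,1)$ there is a random variable $\Gamma_\lambda\ge0$, independent of $\Gamma$, such that $\lambda\Gamma+\Gamma_\lambda$ has the law of $\Gamma$.*

**Theorem 6 (Price of a rank constraint).** *Let $1\le r<n$.*

*(a) (Sharp rate.) Under Assumption 1,*

$$c\,\sigma^2\le W(n,r)\le A\sigma^2\qquad\text{and}\qquad|W(n,r)-\kappa\sigma^2|\le A\sigma^2/r.\tag{3}$$

*(b) (Dimension-free wall.) We have $w_1\le W(n,1)\le w_0$ for $n\ge3$, and $w_1/4\le W(2,1)\le w_0$. For the standard Gaussian weight, $w_1=\frac{\log(32/27)}{3\pi}$ and $w_0=\frac1{\sqrt3}-\frac12$.*

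*(c) (Exact solution.) Let $\rho$ be the folded law $\mathcal N(0,1/a)$, where $a>0$. Put $\alpha=(n-r)/2$ and*

$$L(z)=\int_0^\infty e^{-zq}q^{\alpha-1}(1+q)^{-(n-1)/2}\,dq\qquad(z>0).$$

*There is a random variable $\Lambda\ge1$ with*

$$\mathbb E\,e^{-z\Lambda}=e^{-z}\,\frac{L((a+1)z)}{L(az)}.\tag{4}$$

*The mixture $P^\circ$ of the laws $\mathcal N(0,\Lambda\Pi)$ is the unique minimizer of $S_n$ among laws carried by translates of $M$. With $\mathrm B$ the beta function,*

$$W(n,r)=\sqrt{\frac a{a+2}}-\frac{\sqrt{a/\pi}}{\mathrm B(\alpha,r/2)}\int_0^\infty\frac{e^{-(a+2)z}}{\sqrt z}\,\frac{L((a+1)z)^2}{L(az)}\,dz.\tag{5}$$

*For $p>0$, the law $P^\circ$ has a finite $p$-th absolute moment if and only if $p<r-1$.*

*(d) (Necessity.) If Assumption 1 fails, then $W(n,r)=0$.*

*Proof of (a).* **Upper bound.** The law $P^*=\mathcal N(0,\frac nr\Pi)$ has $\varphi(tu)=h(t\sqrt V)$. Lemma 5 with $F=h$ gives

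$$S_n(P^*)=\int\mathbb E\big(\tfrac12Dh(t)\Delta+\eta_t\big)^2d\rho(t)=\kappa\sigma^2+O(\sigma^2/r).\tag{6}$$

It remains to show that $S_n(P)\ge\kappa\sigma^2-A\sigma^2/r$ for every $P$ carried by $x_0+M$, where $x_0\perp M$. For $r<18$ this is trivial once $A\ge18\kappa$. Assume $r\ge18$.

**Symmetrization.** The functional $S_n$ is convex and orthogonally invariant. Averaging $P$ over the orthogonal group of $M$ therefore does not increase it. So we may take $P$ to be the law of $x_0+\sqrt n\,R\,\theta$, where $\theta$ is uniform on the unit sphere of $M$ and independent of $R\ge0$. Then

$$|\varphi(tu)|=|F(t\sqrt V)|,\qquad F(s):=\mathbb E\,\omega_r(sR).$$

Put $G(s)=\mathbb E\,h(sR)$. By Lemma 3 and dominated convergence in the variable $\log s$, we have $|D^kF-D^kG|\le A/r$ for $k\le3$. In particular, Lemma 5 applies to $F$. Since $G\ge0$, the negative part of $F$ satisfies $F_-\le A/r$.

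**Bias.** Define $b(t)=\mathbb E|F(t\sqrt V)|-h(t)$ and $\beta=(\int b^2d\rho)^{1/2}$. The reverse triangle inequality gives

$$S_n(P)\ge\beta^2+\int\operatorname{Var}|F(t\sqrt V)|\,d\rho(t).\tag{7}$$

From $|F|=F+2F_-$ and Lemma 5, we get $b=G-h+O(1/r)$. Each $J_i$ contains a point where $|b|\le\beta/\sqrt{\rho(J_i)}$. Lemma 4 now shows that, for a constant $A_1\ge1$,

$$|F-h|+|DF-Dh|\le\delta:=A_1(\beta+1/r)\qquad\text{on }(0,\infty).$$

**Variance.** We claim that, for every $t>0$,

$$\operatorname{Var}|F(t\sqrt V)|\ge\sigma^2\big(\tfrac14Dh(t)^2-A\delta\big).\tag{8}$$

If $e^{-3t^2/4}\le\delta$, then $Dh(t)^2=t^4e^{-t^2}=O(\delta)$, and (8) is trivial.

Otherwise $F(t\sqrt V)\ge e^{-3t^2/4}-\delta>0$ whenever $V\le\frac32$. Therefore

$$|\mathbb E[F_-(t\sqrt V)\Delta]|\le\frac Ar\,\mathbb E\big[\Delta\,\mathbf 1_{\{\Delta>1/2\}}\big]\le\frac{2A\sigma^2}r .$$

Together with Lemma 5, this gives

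$$\mathbb E\big[|F(t\sqrt V)|\,\Delta\big]=\tfrac12DF(t)\sigma^2+O(\sigma^2/r)=\sigma^2\big(\tfrac12Dh(t)+O(\delta)\big).$$

The left side is a covariance with $\Delta$, so its square is at most $\sigma^2\operatorname{Var}|F(t\sqrt V)|$. Since $Dh$ is bounded, (8) follows.

**Conclusion.** Combining (7) and (8), and then minimizing over $\beta$, gives

$$S_n(P)\ge\beta^2+\kappa\sigma^2-A\sigma^2(\beta+1/r)\ge\kappa\sigma^2-A\sigma^2/r-A^2\sigma^4/4 .$$

Since $\sigma^2\le2/r$, this and (6) prove the second part of (3). That part implies $W\le A\sigma^2$ for all $r$, and $W\ge\kappa\sigma^2/2$ for $r\ge r_0(\rho)$. For the finitely many smaller ranks, Lemma 2 gives $W\ge w_r/(r+1)^2>0$ for all $n$, while $\sigma^2\le2$. □

*Proof of (b).* The inequalities are Lemma 2. For the standard Gaussian weight, $w_0=\operatorname{Var}h(T)=3^{-1/2}-\frac12$.

To compute $w_1$, write $(s,t)=R(\sin\vartheta,\cos\vartheta)$. Under $\rho\otimes\rho$, the variable $R^2\sim\chi^2_2$ is independent of $\vartheta$, which is uniform on $(0,\frac\pi2)$. Put $x=\cos2\vartheta$. Since $\mathbb Ee^{-yR^2}=1/(1+2y)$,

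$$\mathbb E_R\,(h(s)-h(t))^2=\frac1{2-x}+\frac1{2+x}-1=\frac{x^2}{4-x^2}.$$

The region $s<t$ is $\vartheta<\frac\pi4$, and $\tan\vartheta\,d\vartheta=-dx/(2(1+x))$. Hence

$$w_1=\frac1\pi\int_0^1\frac{x^2\,dx}{(4-x^2)(1+x)}=\frac1\pi\int_0^1\Big(\frac{1/3}{2-x}-\frac1{2+x}+\frac{1/3}{1+x}\Big)dx=\frac{\log(32/27)}{3\pi}.\qquad\square$$

*Proof of (c).* **The best predictor.** The variable $\tau=T^2/2$ has density $\sqrt{a/(\pi\tau)}\,e^{-a\tau}$. Independently, $Q=|u-\Pi u|^2/|\Pi u|^2$ has density $q^{\alpha-1}(1+q)^{-n/2}/\mathrm B(\alpha,r/2)$. The direction of $\xi$ is independent of both. With $z=|\xi|^2/2=\tau/(1+Q)$, the pair $(z,Q)$ has density

$$\frac{\sqrt{a/(\pi z)}}{\mathrm B(\alpha,r/2)}\;e^{-az}\,e^{-azq}q^{\alpha-1}(1+q)^{-(n-1)/2}.$$

Since $h(T)=e^{-z(1+Q)}$, the predictor $g(\xi)$ equals the right side of (4). The same density shows that $\mathrm{Res}(n,r)=\mathbb Eh(T)^2-\mathbb Eg(\xi)^2$ equals the right side of (5).

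**Existence of $\Lambda$ for $r\ge2$.** Apply the Fact with $\nu=(r-1)/2$ and $\lambda=a/(a+1)$. The function $L$ is a multiple of the Laplace transform of $\Gamma$, so $\mathbb Ee^{-y\Gamma_\lambda}=L(y)/L(\lambda y)$. Thus $\Lambda=1+(a+1)\Gamma_\lambda$ satisfies (4).

**Existence of $\Lambda$ for $r=1$.** Let $\nu\downarrow0$ in the Fact. By monotone convergence, $L((a+1)z)/L(az)$ is a pointwise limit of Laplace transforms of probability laws on $[0,\infty)$. As $z\downarrow0$,

$$L(az)-L((a+1)z)=\int_0^\infty\frac{e^{-ay}-e^{-(a+1)y}}y\Big(\frac y{y+z}\Big)^\alpha dy\longrightarrow\log(1+1/a).$$

Also $L(az)\sim\log(1/z)$, because $q^{\alpha-1}(1+q)^{-\alpha}\sim1/q$ at infinity. Therefore

$$1-\frac{L((a+1)z)}{L(az)}\sim\frac{\log(1+1/a)}{\log(1/z)}\longrightarrow0.\tag{9}$$

By the continuity theorem for Laplace transforms, the ratio is the transform of a probability law on $[0,\infty)$. We take this to be the law of $\Lambda-1$.

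**Optimality and uniqueness.** By (4), the characteristic function of $P^\circ$ at $Tu$ is $g(\xi)$. Lemma 2(i) shows that $P^\circ$ is optimal and proves (5). It also shows that any other minimizer has the same characteristic function at $Tu$ almost surely. The law of $Tu$ has full support and characteristic functions are continuous, so the two minimizers coincide.

**Moments.** The law $P^\circ$ has a finite $p$-th moment exactly when $\mathbb E\Lambda^{p/2}<\infty$.

For $r\ge2$, we have $\mathbb E\Gamma^s<\infty$ for $0<s<\nu$, and $\mathbb E\Gamma^\nu=\infty$. Since $\Gamma$ stochastically dominates $\Gamma_\lambda$, the moments of $\Gamma_\lambda$ below order $\nu$ are finite. Iterating the Fact represents $\Gamma$ in law as $\sum_{j\ge0}\lambda^j\Gamma_\lambda^{(j)}$, with independent copies of $\Gamma_\lambda$. If $\mathbb E\Gamma_\lambda^\nu$ were finite, Minkowski's inequality (subadditivity if $\nu<1$) would give $\mathbb E\Gamma^\nu<\infty$, a contradiction.

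For $r=1$, a finite moment of $\Lambda$ of order $s\in(0,1]$ would make the left side of (9) $O(z^s)$, which is false. □

*Proof of (d).* Here $\rho$ is a single atom, so $w_0=0$. Apply Lemma 2(iii). □

**Corollary 7 (Fee, wall and partial collapse).** *The fee equals $W(KC,K)$ and the wall equals $W(C,1)$. Under Assumption 1, uniformly in $K\ge1$ and $C\ge2$,*

$$W(KC,K)=\frac{2\kappa(C-1)}{KC+2}\big(1+O(1/K)\big),\qquad\frac{W(C,1)}{W(KC,K)}\asymp K .$$

*Over laws with at least $m$ dead blocks, $\ \inf S^{\rm pd}/\inf S^{\rm flat}\asymp d-m(C-1)$.*

*Proof.* Combine Lemma 1 with Theorem 6. For $n=d$ and $r=d-m(C-1)$, we have $\sigma^2=\frac{2m(C-1)}{r(d+2)}\asymp\frac m{Kr}$. Total collapse is the case $m=K$, where $r=K$. □

### A.5 How thick the wall is

**Intuition.** A nearly uninformative code has a nearly constant posterior. Either its centered logits barely move, and the wall applies, or some codes are suppressed by a large logit gap. A gap of size $\lambda$ shifts a typical projection by about $\lambda/\sqrt C$.

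Let $W_\varepsilon(C)$ be the infimum of $S^{\rm pd}$ over laws with $I(O;Z_k)\le\varepsilon$ nats for every $k$. Blocks can be optimized separately, so this does not depend on $K$.

**Theorem 8 (Wall under small information).** *Under Assumption 1 there is $N=N(\rho)$ such that, for all $C\ge2$ and $0<\varepsilon\le C^{-N}$,*

$$W_\varepsilon(C)\asymp\min\Big\{1,\ \frac{\log^2(1/\varepsilon)}C\Big\}.$$

*In particular, for $\varepsilon_C\in(0,1)$, we have $\liminf_{C\to\infty}W_{\varepsilon_C}(C)>0$ if and only if $\liminf_{C\to\infty}\log(1/\varepsilon_C)/\sqrt C>0$.*

*Proof.* Take $N\ge100$, to be enlarged below. For one block of logits $X$ with code $Z$, put $p=\mathrm{softmax}(X)$ and $q=\mathbb Ep$. The mutual information is $I=\mathbb E\,\mathrm{KL}(p\|q)$.

**Upper bound.** Let $X\sim\mathcal N(\lambda e_1,I_C)$ with $\lambda=4\log(1/\varepsilon)$. Then

$$S_C=\int h(t)^2\,\mathbb E_u|e^{it\lambda u_1}-1|^2d\rho(t)\le|\rho|\min\{4,\lambda^2/C\}.$$

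For $j\ne1$, we have $q_j\le\mathbb Ee^{X_j-X_1}=e^{1-\lambda}$. Since $-x\log x\le\min\{1-x,\sqrt x\}$ on $(0,1]$,

$$I\le H(Z)\le(1-q_1)+\sum_{j\ne1}\sqrt{q_j}\le2\sqrt e\,C\varepsilon^2\le\varepsilon .$$

**Lower bound.** Suppose $I\le\varepsilon$. Restrict $\rho$ to $J_1\cup J_2$, which can only decrease $S_C$ and preserves Assumption 1. We use the standard inequality $\mathrm{KL}(p\|q)\ge\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$. By Markov's inequality, the event

$$\mathcal G=\Big\{\max_j|\sqrt{p_j}-\sqrt{q_j}|\le\varepsilon^{1/4}\Big\}$$

satisfies $\mathbb P(\mathcal G^c)\le\varepsilon^{1/2}\le1/C$.

*Case 1: $\sqrt{q_j}\ge\varepsilon^{1/8}$ for all $j$.* On $\mathcal G$ we have $|\sqrt{p_j/q_j}-1|\le\varepsilon^{1/8}\le\frac12$, so $|\log(p_j/q_j)|\le4\varepsilon^{1/8}$. The vector $X'=X-\log p+\log q$ lies on the line $\log q+\mathbb R\mathbf 1_C$. Since $\mathbb E_u\langle u,x\rangle^2=|x|^2/C$,

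$$\big(\mathbb E_u|\varphi_X(tu)-\varphi_{X'}(tu)|^2\big)^{1/2}\le2\varepsilon^{1/2}+4t\varepsilon^{1/8}.$$

Theorem 6(b) and the triangle inequality give $\sqrt{S_C}\ge\sqrt{w_1/4}-A\varepsilon^{1/8}$. This is at least a positive constant once $N$ is large.

*Case 2: $\sqrt{q_j}<\varepsilon^{1/8}$ for some $j$.* Choose $j'$ with $q_{j'}\ge1/C$; then $j'\neq j$. On $\mathcal G$ we have $p_j\le4\varepsilon^{1/4}$ and $p_{j'}\ge1/(4C)$. Hence

$$X_{j'}-X_j\ge\tfrac14\log(1/\varepsilon)-\log(16C)\ge\tfrac15\log(1/\varepsilon).$$

So the unit vector $v=(e_{j'}-e_j)/\sqrt2$ satisfies $\langle v,X\rangle\ge\lambda$ on $\mathcal G$, where now $\lambda:=\frac18\log(1/\varepsilon)\ge1$.

Put $\delta=(S_C/\rho(J_1))^{1/2}$. Choose $t\in J_1$ with $\mathbb E_u|\varphi_X(tu)-h(t)|^2\le\delta^2$, and let $R=t|X|/\sqrt C$. We have

$$\mathbb E_u\cos(t\langle u,X\rangle)=\omega_C(R),\qquad\mathbb E_u\big[\sqrt C\langle u,v\rangle\sin(t\langle u,X\rangle)\big]=-\frac{\langle v,X\rangle}{|X|}\,\omega_C'(R).$$

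The second identity is the derivative of the first along $v$, with value $0$ at $X=0$. The functions $1$ and $\sqrt C\langle u,v\rangle$ have unit norm in $L^2(u)$. Cauchy–Schwarz therefore gives

$$|\mathbb E\,\omega_C(R)-h(t)|\le\delta,\qquad\Big|\mathbb E\,\frac{\langle v,X\rangle}{|X|}\,\omega_C'(R)\Big|\le\delta.\tag{10}$$

Suppose first that $C\ge C_1$, where $C_1=C_1(\rho)\ge18$ is large. By Lemma 3 and $h'(R)=-Rh(R)$, the bounds (10) imply

$$\mathbb E\,h(R)\ge h(t)-\delta-\frac AC,\qquad\mathbb E\Big[\frac{t\langle v,X\rangle}{\sqrt C}\,h(R)\Big]\le\delta+\frac AC .$$

The last integrand has absolute value at most $Rh(R)\le1$. On $\mathcal G$ it is at least $t\lambda h(R)/\sqrt C$. Since $\mathbb P(\mathcal G^c)\le1/C$, enlarging $A$ gives

$$\delta+\frac AC\ge\frac{t\lambda}{\sqrt C}\Big(h(t)-\delta-\frac AC\Big).$$

For $C_1$ large, this forces either $\delta\ge h(t)/4$ or $\delta\ge t\,h(t)\lambda/(4\sqrt C)$. In both cases, $S_C\ge c\min\{1,\lambda^2/C\}$.

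Now suppose $2\le C<C_1$. Each of these finitely many functions $\omega_C$ tends to zero at infinity, by the Riemann–Lebesgue lemma. On $\mathcal G$ we have $R\ge t\lambda/\sqrt{C_1}$, and $\lambda\ge\frac N8\log2$. For $N$ large it follows that $\mathbb E\,\omega_C(R)\le h(t)/2$. Then (10) gives $\delta\ge h(t)/2$, which completes the lower bound.

The final assertion follows from the two-sided estimate and the monotonicity of $W_\varepsilon$ in $\varepsilon$, because $\log^2(C^N)/C\to0$. □

### A.6 Complements

The separation also holds in expectation for finite batches. Compute the statistic from $B\ge2$ independent samples and any positive number of uniform directions, drawn independently of the samples. Its *excess* is its expectation minus the corresponding expectation under the Gaussian target.

**Proposition 9 (Finite batches).** *Let Assumption 1 hold and let $C\ge3$. Every law in $\mathcal C_0$ has per-distribution excess at least*

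$$\frac{B^2w_1-\int h^2d\rho}{B(B-1)}.$$

*For the standard Gaussian weight, this is positive for $B\ge6$ and exceeds $0.018$ for $B\ge32$. For every $B$, some law in $\mathcal C_0$ has flattened excess at most $A/K$.*

*Proof.* The empirical characteristic function is unbiased and has variance $(1-|\varphi|^2)/B$. With $\gamma=1-1/B$, the excess of one block is therefore the integral over $u$ and $\rho$ of

$$|\varphi-h|^2+\frac{h^2-|\varphi|^2}B=\frac{|\gamma\varphi-h|^2}\gamma-\frac{h^2}{B(B-1)}.$$

For a dead block, $\gamma|\varphi(Tu)|$ is a function of $\xi$. The argument of Lemma 2 bounds the integral of $|\gamma\varphi-h|^2$ below by $w_1$, which proves the first claim. The numerical claims follow from $w_1>0.018026$ and $\int h^2d\rho=3^{-1/2}$.

For the flattened test, take $P^*$ with $(n,r)=(d,K)$. Jensen's inequality gives $\mathbb E_u|\varphi(tu)|^2=\mathbb Ee^{-t^2V}\ge h(t)^2$. The excess is thus at most $S_d(P^*)$, and (6) applies. □

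**Remark 1 (Scope).** Like the theorem they strengthen, these results concern the objective on logit laws. They make no claim about which laws training reaches. The exact formula (5) requires a Gaussian weight; for quadratures, the wall is bracketed by $w_1$ and $w_0$. We have not made the constants in (3) or Theorem 8 explicit, nor determined the order of $W_\varepsilon(C)$ for $\varepsilon>C^{-N}$.
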